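\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\dist}{\operatorname{dist}}

\title{A One-Inequality Convergence Proof\\ for Learnable Bregman Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learnable Bregman Splitting (LBS) inserts a trained network into a block proximal method for nonconvex optimization. Its main theorem says that all accumulation points are critical, and that the whole sequence converges under the Kurdyka--{\L}ojasiewicz (KL) property. Proofs of such results usually track subgradients along the iterates and solve a recursion between consecutive steps. We obtain both conclusions from one inequality between function values, which says that a sweep gains a fixed fraction of what an exact proximal step would gain. The published statement needs a correction: its acceptance test does not always give the descent claimed for it, and a scalar example cycles. We prove all conclusions of the theorem whenever that descent holds, under explicit regularity of the Bregman penalty. We also give a sharp parameter bound that guarantees the descent for every network, without any convexity.
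\end{abstract}

\section{Introduction}

We study the block-structured model
\begin{equation}
\min_{x=(x_1,\dots,x_N)\in\mathbb{R}^D}\ \Psi(x):=f(x)+\sum_{n=1}^N g_n(x_n),\label{eq:model}
\end{equation}
with a smooth loss $f$ and extended-valued regularizers $g_n$, all possibly nonconvex. Typical regularizers in imaging are $\ell_p$ penalties with $p<1$ and indicators of constraint sets. The LBS method of Liu et al.~\cite{lbs} lets a network propose each block update, tests the proposal, and takes a proximal gradient step if the test fails. Their Theorem~1 asserts that accumulation points are critical and attain the limiting objective value, and that the iterates form a Cauchy sequence when $\Psi$ is a KL function. Our aim is a short and complete proof of these conclusions.

\subsection{Related Works}

The standard argument is due to Attouch, Bolte and Svaiter~\cite{abs}. It combines sufficient descent, a subgradient bound at each new iterate, and convergence of function values along a subsequence. Bolte, Sabach and Teboulle~\cite{palm} streamlined it by making the KL inequality uniform over the set of accumulation points. The outline in~\cite{lbs} follows this tradition. However, LBS may move to a relaxed point at which no subgradient bound is available.

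Bonettini et al.~\cite{vmila,bopr} treat such steps by bounding a subgradient at an auxiliary point. The value there, possibly of a merit function, must dominate the value at the next iterate. The proof in~\cite{bopr} then uses uniformization and a recursion between step lengths.

Closest to our work is the framework of Xu, Li and Pong~\cite{xlp}, which uses approximate subgradients whose error is proportional to the decrease of the objective. Our key inequality has the form of their condition (C2), with the zero vector as approximate subgradient at the \emph{old} iterate. They assume weak convexity, which excludes the $\ell_p$ penalties above, and take convergence of values along subsequences as a hypothesis. Their tools include the KL property of a lifted function and uniformization.

We borrow two further ideas. Passing from an almost minimizer to a nearby almost critical point goes back to Br{\o}ndsted--Rockafellar and Ekeland; see~\cite{dil} and~\cite[Lemma~2.2]{xlp} for its use in algorithms. Bounding each step by the decrease of a reparametrized objective, and so trapping the sequence, is {\L}ojasiewicz's argument in the discrete form of~\cite{ama}.

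\subsection{Contributions}

Write $\delta_t=\Psi(x^t)-\Psi(x^{t+1})$ for the gain of sweep $t$. Our proof rests on the existence of a constant $K>0$ such that
\begin{equation}
\|x^{t+1}-x^t\|^2+\Psi(x^t)\le\Psi(y)+K\|y-x^t\|^2+K\delta_t
\quad\text{for all }t\text{ and }y.\label{eq:key}
\end{equation}
\begin{itemize}
\item One passage to the limit in Eq.~\eqref{eq:key} gives both the value and the criticality of an accumulation point. No separate continuity argument or closedness of the subdifferential is needed.
\item With the KL inequality at a single point, Eq.~\eqref{eq:key} bounds each step by a telescoping difference. There is no lifted function, no uniformization and no recursion between step lengths.
\item The theorem of~\cite{lbs} is false as literally stated (Sec.~\ref{sec:ex}), because the descent asserted in its Proposition~1 can fail. We prove that descent under a sharp parameter bound. No result of~\cite{lbs} is used.
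\end{itemize}

\section{The Splitting Method}

\subsection{Notation}

Let $h(x)=\sum_n h_n(x_n)$ be a differentiable convex kernel, with Bregman distances $\Delta_{h_n}(y,x)=h_n(y)-h_n(x)-\langle\nabla h_n(x),y-x\rangle$. Let $\prox_{\rho g_n}(\zeta)$ be the set of minimizers of $g_n+\frac1{2\rho}\|\cdot-\zeta\|^2$. Within sweep $t$ we drop the index $t$ from auxiliary quantities and put
\[
f_n=f(x_1^{t+1},\dots,x_{n-1}^{t+1},\,\cdot\,,x_{n+1}^t,\dots,x_N^t),\qquad\psi_n=f_n+g_n.
\]
The symbol $\partial$ denotes the limiting subdifferential. The proof of Theorem~\ref{thm:main} uses only one fact about it, Fermat's rule: if $y$ minimizes $\Psi+b\|\cdot-x\|^2$, then $2b(x-y)\in\partial\Psi(y)$.

We call $\Psi$ a \emph{KL function} if for each $x^*$ with $\partial\Psi(x^*)\ne\emptyset$ there are $\varepsilon,\eta>0$ and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$, with $\phi(0)=0$ and $\phi'>0$, such that
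\begin{equation}
\phi'\big(\Psi(y)-\Psi(x^*)\big)\,\dist(0,\partial\Psi(y))\ge1\label{eq:kl}
\end{equation}
whenever $\|y-x^*\|<2\varepsilon$ and $0<\Psi(y)-\Psi(x^*)<\eta$.

\subsection{The Algorithm}

Alg.~\ref{alg:lbs} restates LBS, with $\mathcal T_d$ denoting the network. Its acceptance test is called the Relaxed Optimality Condition (ROC).

\begin{algorithm}[ht]
\caption{Sweep $t$ of LBS~\cite{lbs}}\label{alg:lbs}
\begin{algorithmic}[1]
\REQUIRE $x^t$, a map $\mathcal T_d$, numbers $c,\rho,\lambda^t>0$ and $\gamma^t\in(0,1]$.
\STATE $p=\mathcal T_d(x^t)$ and $z=p-\rho\big(\nabla f(p)+(\nabla h(p)-\nabla h(x^t))/\lambda^t\big)$.
\FOR{$n=1,\dots,N$}
\STATE Take $u_n\in\prox_{\rho g_n}(z_n)$ and $d_n=(z_n-u_n)/\rho\in\partial g_n(u_n)$.
\STATE $e_n=d_n+\nabla f_n(u_n)+(\nabla h_n(u_n)-\nabla h_n(x_n^t))/\lambda^t$.
\IF{$\|e_n\|\le c\|u_n-x_n^t\|$}
\STATE Accept: $v_n=u_n$.
\ELSE
\STATE Fall back: $v_n\in\prox_{\rho g_n}(x_n^t-\rho\nabla f_n(x_n^t))$.
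\ENDIF
\STATE $w_n=x_n^t+\gamma^t(v_n-x_n^t)$.
\STATE $x_n^{t+1}=w_n$ if $\psi_n(w_n)\le\psi_n(v_n)$, and $x_n^{t+1}=v_n$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have fixed two details. First, the gradient steps carry the factor $\rho$. It is omitted in~\cite{lbs}, but without it the fallback would address $f+\rho\sum_n g_n$ instead of Eq.~\eqref{eq:model}. Second, \cite{lbs} leaves the subgradient $d_n$ unspecified. We take the one produced by the proximal step, as the companion paper~\cite[Sec.~3.3.1]{fima} does. Remark~\ref{rem:any} covers every other choice.

\section{Convergence Analysis}

\begin{assumption}\label{ass}
1) $\nabla f$ is $L$-Lipschitz, and each $g_n$ is proper and lower semicontinuous with nonempty proximal sets.
2) $\Psi$ is coercive.
3) $\rho<1/L$, $\inf_t\lambda^t>0$, and each $h_n$ is $\mu$-strongly convex with a gradient that is Lipschitz on bounded sets.
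\end{assumption}

This is the setting of~\cite{lbs} with two requirements on the penalty added. The lower bound on $\lambda^t$ cannot be omitted (Sec.~\ref{sec:stall}). The Lipschitz bound on $\nabla h_n$ holds for every $C^2$ kernel, including the Mahalanobis kernels used in~\cite{lbs}; we do not know whether whole-sequence convergence survives without it. One sweep puts every block in the domain of its $g_n$, so we may assume $\Psi(x^0)<\infty$.

We also isolate the property that Proposition~1 of~\cite{lbs} attributes to ROC.

\begin{condition}\label{cond}
(Descent of accepted proposals). There is $a>0$ such that every accepted $u_n$ satisfies $\psi_n(u_n)\le\psi_n(x_n^t)-a\|u_n-x_n^t\|^2$.
\end{condition}

Proposition~\ref{prop:descent} establishes this condition, Proposition~\ref{prop:key} derives Eq.~\eqref{eq:key}, and Theorem~\ref{thm:main} draws the conclusions. Both propositions start from the same estimate. Put $\kappa=(L+1/\rho)/2$. If $v_n\in\prox_{\rho g_n}(\zeta_n)$ and $\xi_n=(\zeta_n-v_n)/\rho+\nabla f_n(v_n)$, then
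\begin{equation}
\psi_n(v_n)\le\psi_n(y_n)+\langle\xi_n,v_n-y_n\rangle+\kappa\|y_n-v_n\|^2\quad\text{for all }y_n.\label{eq:prox}
\end{equation}
To see this, expand the squares in
\begin{equation}
g_n(v_n)+\tfrac1{2\rho}\|v_n-\zeta_n\|^2\le g_n(y_n)+\tfrac1{2\rho}\|y_n-\zeta_n\|^2\label{eq:def}
\end{equation}
and add $f_n(v_n)\le f_n(y_n)+\langle\nabla f_n(v_n),v_n-y_n\rangle+\frac L2\|y_n-v_n\|^2$.

\begin{prop}\label{prop:descent}
(When ROC gives descent). Let Assumption~\ref{ass} hold and put $\lambda=\sup_t\lambda^t$. Condition~\ref{cond} holds, for every map $\mathcal T_d$, in each of these cases:
\begin{itemize}
\item[(a)] $\mu/\lambda-c>\kappa$;
\item[(b)] $c<\mu/(2\lambda)$, and the functions $\psi_n+\Delta_{h_n}(\cdot,x_n^t)/\lambda^t$ are convex.
\end{itemize}
\end{prop}

\begin{proof}
(a) For an accepted proposal, $\xi_n=e_n-(\nabla h_n(u_n)-\nabla h_n(x_n^t))/\lambda^t$. ROC and strong convexity give $\langle\xi_n,u_n-x_n^t\rangle\le(c-\mu/\lambda)\|u_n-x_n^t\|^2$. Now take $y_n=x_n^t$ in Eq.~\eqref{eq:prox}.

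(b) The vector $e_n$ is a subgradient of the convex function at $u_n$. Hence
\[
\psi_n(u_n)+\tfrac{\mu}{2\lambda}\|u_n-x_n^t\|^2\le\psi_n(x_n^t)+\langle e_n,u_n-x_n^t\rangle\le\psi_n(x_n^t)+c\|u_n-x_n^t\|^2.\qedhere
\]
\end{proof}

\begin{remark}
The bound $c<\mu/(2\lambda)$ of~\cite{lbs} implies (a) as soon as $\lambda\le\mu/(L+1/\rho)$. For arbitrary parameters, Condition~\ref{cond} can be enforced by adding its inequality to the acceptance test. The proofs below cover this variant too, since they never use the reason for a rejection.
\end{remark}

\begin{prop}\label{prop:key}
(Sweep inequality). Under Assumption~\ref{ass} and Condition~\ref{cond}, the iterates are bounded, $\Psi(x^t)$ decreases to a finite limit $\Psi^*$, and Eq.~\eqref{eq:key} holds for some $K>0$.
\end{prop}

\begin{proof}
Write $x=x^t$, $v=(v_1,\dots,v_N)$ and $s=\|v-x\|$. In a fallback step, Eq.~\eqref{eq:def} with $y_n=x_n$ and the $L$-smoothness of $f_n$ give $\psi_n(v_n)\le\psi_n(x_n)-\frac12(1/\rho-L)\|v_n-x_n\|^2$. After decreasing $a$ if necessary, both branches therefore satisfy
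\begin{equation}
\psi_n(x_n^{t+1})\le\psi_n(v_n)\le\psi_n(x_n)-a\|v_n-x_n\|^2.\label{eq:block}
\end{equation}
The differences $\psi_n(x_n)-\psi_n(x_n^{t+1})$ sum to $\delta_t$, and $\gamma^t\le1$, so
\begin{equation}
\|x^{t+1}-x\|^2\le s^2\le\delta_t/a.\label{eq:step}
\end{equation}
Since $\Psi$ is coercive and lower semicontinuous, $\Psi(x^t)$ decreases to a finite limit, and all the points $x$ and $v$ lie in one bounded set.

Fix $y$ with $\Psi(y)<\infty$ and put $R=\|y-x\|+s$. The constants in $O(\cdot)$ below depend on neither $t$ nor $y$. According to the branch, the vector $\xi_n$ in Eq.~\eqref{eq:prox} is
\begin{equation}
e_n-\frac{\nabla h_n(v_n)-\nabla h_n(x_n)}{\lambda^t}
\quad\text{or}\quad
\nabla f_n(v_n)-\nabla f_n(x_n)-\frac{v_n-x_n}{\rho}.\label{eq:xi}
\end{equation}
Both are $O(s)$, so $\psi_n(x_n^{t+1})\le\psi_n(v_n)\le\psi_n(y_n)+O(R^2)$. Moreover,
\begin{equation}
\sum_n\big[\psi_n(y_n)-\psi_n(x_n)\big]=\Psi(y)-\Psi(x)+O(R^2).\label{eq:sum}
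\end{equation}
Indeed, this is exact for affine $f$, and every point involved is within $R$ of $x$, where $f$ differs from its linearization at $x$ by at most $LR^2/2$. Summing over the blocks thus gives $-\delta_t\le\Psi(y)-\Psi(x)+O(R^2)$. Finally, use $R^2\le2\|y-x\|^2+2\delta_t/a$ and add Eq.~\eqref{eq:step}.
\end{proof}

\begin{thm}\label{thm:main}
(Critical points and global convergence). Let Assumption~\ref{ass} and Condition~\ref{cond} hold, the latter for instance by Proposition~\ref{prop:descent}.
\begin{itemize}
\item[(i)] The sequence $\{x^t\}$ has accumulation points, and each such point $x^*$ satisfies $\Psi(x^*)=\Psi^*$ and $0\in\partial\Psi(x^*)$.
\item[(ii)] If $\Psi$ is a KL function, then $\sum_t\|x^{t+1}-x^t\|<\infty$. In particular, $\{x^t\}$ is a Cauchy sequence and converges to a critical point.
\end{itemize}
\end{thm}

\begin{proof}
(i) Accumulation points exist by boundedness. Let $t\to\infty$ in Eq.~\eqref{eq:key} along a subsequence converging to $x^*$. Since $\delta_t\to0$ and $\Psi$ is lower semicontinuous,
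\[
\Psi(x^*)\le\Psi^*\le\Psi(y)+K\|y-x^*\|^2\quad\text{for all }y.
\]
Taking $y=x^*$ gives $\Psi(x^*)=\Psi^*$. So $x^*$ minimizes the right-hand side, and $0\in\partial\Psi(x^*)$.

(ii) Normalize $\Psi^*=0$ and write $r_t=\Psi(x^t)$. Taking $y=x^t$ in Eq.~\eqref{eq:key} gives $\|x^{t+1}-x^t\|\le\sqrt{K\delta_t}$. If some $r_t$ vanishes, the sequence is constant from then on, so assume $r_t>0$ for all $t$.

Let $y^t$ minimize the coercive, lower semicontinuous function $\Psi+2K\|\cdot-x^t\|^2$. By minimality and Eq.~\eqref{eq:key},
\[
\Psi(y^t)+2K\|y^t-x^t\|^2\le r_t\le\Psi(y^t)+K\|y^t-x^t\|^2+K\delta_t.
\]
Hence $\|y^t-x^t\|^2\le\delta_t$. With Fermat's rule and $C=\max\{1,4K\}$, we get
\begin{equation}
\|y^t-x^t\|\le C\sqrt{\delta_t},\quad
|\Psi(y^t)-r_t|\le C\delta_t,\quad
\dist(0,\partial\Psi(y^t))\le C\sqrt{\delta_t}.\label{eq:near}
\end{equation}

Fix an accumulation point $x^*$ with KL data $\varepsilon,\eta,\phi$, and define the concave function
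\[
\Phi(r)=2\sqrt{2Cr}+2C\phi(r/2),\qquad\Phi'(r)=\sqrt{2C/r}+C\phi'(r/2).
\]
Discard finitely many iterates so that $C\sqrt{\delta_t}<\varepsilon$ and $2r_t<\eta$ for all $t$. We claim that
\begin{equation}
\sqrt{\delta_t}\,\Phi'(r_t)\ge1\quad\text{whenever }\|x^t-x^*\|<\varepsilon.\label{eq:gain}
\end{equation}
If $C\delta_t\ge r_t/2$, the first term of $\Phi'$ suffices. Otherwise $r_t/2<\Psi(y^t)<2r_t$, so Eq.~\eqref{eq:kl} applies at $y^t$. As $\phi'$ is nonincreasing, it gives $C\sqrt{\delta_t}\,\phi'(r_t/2)\ge1$, and the second term suffices.

For these $t$, Eq.~\eqref{eq:gain} and concavity yield
\begin{equation}
\|x^{t+1}-x^t\|\le\sqrt K\,\delta_t\,\Phi'(r_t)\le\sqrt K\big(\Phi(r_t)-\Phi(r_{t+1})\big).\label{eq:tel}
\end{equation}
Thus $E_t=\|x^t-x^*\|+\sqrt K\,\Phi(r_t)$ satisfies $E_{t+1}\le E_t$ whenever $E_t<\varepsilon$. A subsequence of $E_t$ tends to zero, so $E_t<\varepsilon$ for all large $t$. Hence Eq.~\eqref{eq:tel} holds for all large $t$, and summing it completes the proof.
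\end{proof}

\begin{remark}\label{rem:any}
(Other subgradients). Theorem~\ref{thm:main} also holds if ROC is evaluated with an arbitrary $d_n\in\partial g_n(u_n)$, provided that Condition~\ref{cond} holds and $\mathcal T_d$ is continuous, as the networks of~\cite{lbs} are. In this case take $y^t=v$.

Eqs.~\eqref{eq:block}, \eqref{eq:step} and~\eqref{eq:sum} do not involve $d_n$. They give the first two bounds of Eq.~\eqref{eq:near} for some $C$, because the sum in Eq.~\eqref{eq:sum} lies in $[-\delta_t,0]$ when $y=v$. The vector in Eq.~\eqref{eq:xi} is still $O(s)$ and belongs to $\nabla f_n(v_n)+\partial g_n(v_n)$. The third bound follows from $\|\nabla_nf(v)-\nabla f_n(v_n)\|\le Ls$ and the rule $\partial\Psi(v)=\nabla f(v)+\prod_n\partial g_n(v_n)$ \cite[8.8 and 10.5]{rw}.

Along a subsequence with $x^t\to x^*$, we therefore have $v\to x^*$ and $\Psi(v)\to\Psi^*$. The proximal arguments $\zeta_n$ are bounded, so Eq.~\eqref{eq:def} with $y_n=x_n^*$ gives $\limsup g_n(v_n)\le g_n(x_n^*)$. With lower semicontinuity, $\Psi(x^*)=\Psi^*$. A limit of subgradients is a subgradient when both points and values converge \cite[8.7]{rw}, so $0\in\partial\Psi(x^*)$. The proof of (ii) is unchanged from Eq.~\eqref{eq:near} on, with $K=1/a$ in the step bound.
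\end{remark}

The usual rates follow from the same two estimates, Eqs.~\eqref{eq:gain} and~\eqref{eq:tel}.

\begin{cor}
In Theorem~\ref{thm:main}(ii), suppose that $\phi(r)$ at the limit $x^*$ is a multiple of $r^\theta$. Then $x^t\to x^*$ at a linear rate if $\theta\in[1/2,1]$, and $\|x^t-x^*\|=O(t^{-\theta/(1-2\theta)})$ if $\theta\in(0,1/2)$.
\end{cor}

\begin{proof}
Again assume $r_t>0$, and put $\vartheta=\min\{\theta,1/2\}$. For large $t$, the two estimates give $r_t-r_{t+1}\ge b\,r_t^{2-2\vartheta}$ with some $b>0$, and $\|x^t-x^*\|=O(r_t^\vartheta)$. If $\vartheta=1/2$, then $r_{t+1}\le(1-b)r_t$. Otherwise let $\sigma=1-2\theta$. Convexity of $r^{-\sigma}$ gives $r_{t+1}^{-\sigma}-r_t^{-\sigma}\ge\sigma b$, so $r_t=O(t^{-1/\sigma})$.
\end{proof}

A separate corollary in~\cite{lbs} also claims finite termination for $\theta=1$. We do not address that claim.

\section{Examples}\label{sec:ex}

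The following scalar examples show why the published hypotheses must be corrected. Subgradients are unique at all points visited, so the choice of $d_n$ plays no role.

\subsection{A Cycle Accepted by ROC}

Let $\chi$ be the indicator of $[-1,1]$, and take
\[
f(x)=-x^2/4,\quad g=\chi,\quad h(x)=x^2/2,\quad\mathcal T_d(x)=-x,
\]
with $\rho=1$, $\lambda^t=4$ and $c=1/10$. Here $L=1/2$ and $\mu=1$. Assumption~\ref{ass} and the bound $c<\mu/(2\lambda)$ hold, and $\Psi$ is semialgebraic, hence KL. Since $\rho=1$, the gradient step is exactly the one printed in~\cite{lbs}.

From any $x\in(-1,1)$ the algorithm computes $z=u=-x$ and $e=0$, so it accepts. The relaxed point $(1-2\gamma^t)x$ either equals $-x$ or has a larger objective value. Starting at $x^0=1/2$, we obtain $x^t=(-1)^t/2$. This sequence diverges, and neither accumulation point is critical. So Proposition~1 and both parts of Theorem~1 of~\cite{lbs} fail as stated.

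The same construction shows that $\kappa$ in Proposition~\ref{prop:descent}(a) cannot be lowered. Let $\lambda^t=\lambda$ and $0<\mu/\lambda-c<\kappa$. Choose $\alpha\in(0,L)$ and $\beta\in(0,1/\rho)$ with $\alpha+\beta=2(\mu/\lambda-c)$ and $\alpha\ne\mu/\lambda-1/\rho$. Take $f=-\alpha x^2/2$, $g=\chi-\beta x^2/2$ and $h=\mu x^2/2$. Then
\[
z=(1+\rho\alpha-\rho\mu/\lambda)\,\mathcal T_d(x)+(\rho\mu/\lambda)\,x,
\]
so a suitable linear $\mathcal T_d$ gives $z=-(1-\rho\beta)x$. For $|x|<1$ this yields $u=-x$ and $e=-2cx$. ROC holds, and the same cycle occurs.

\subsection{Stalling with Vanishing $\lambda^t$}\label{sec:stall}

Take $f=h=x^2/2$, $g=0$, $\gamma^t=1$ and $\sum_t\lambda^t<\infty$. Define $x^0=1$ and $x^{t+1}=x^t/(1+\lambda^t)$, and let $\mathcal T_d$ be a continuous interpolant with $\mathcal T_d(x^t)=x^{t+1}$. Then $u=x^{t+1}$ and $e=0$, so LBS generates this sequence, and Condition~\ref{cond} holds with $a=1/2$. The limit is positive, whereas the only critical point is $0$.

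\section{Conclusions}

When accepted proposals descend, the network steps, fallback steps and relaxation of LBS are all captured by Eq.~\eqref{eq:key}. Criticality follows by taking a limit in this inequality, and finite length by comparing each iterate with one exact proximal point. ROC alone does not ensure the descent. It does so when $\mu/\lambda-c>(L+1/\rho)/2$, and this threshold cannot be lowered.

\end{document}
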